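# Persistent Reductions Beyond the Lasso: When Every Atom Must Be Tested

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistent reduction discards features from a regularized loss minimization problem for a whole class of losses at once. Jalali's reduction covers all polyhedral gauges, but it solves one linear program per atom, and most gauges of interest have exponentially many atoms. We ask whether the structure of the gauge offers a shortcut. Once ordinary lasso features are present, it does not. Given any polyhedral norm with a linear programming description, and any Boolean circuit, we construct data of polynomial size on which the reduction keeps exactly those atoms of the norm that the circuit accepts. Under the randomized Strong Exponential Time Hypothesis, testing the atoms one by one is therefore optimal in the exponent. For ordered weighted $\ell_1$ norms used alone, the complexity depends on the number $k$ of weights above the smallest one. The best reduction is computable in polynomial time when $k$ is bounded or below the sample size. For SLOPE and OSCAR, it is NP-hard to discard even one feature when almost all can be discarded.

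## 1 Introduction

**The Problem Statement.** Consider

$$\min_\beta\; f(X\beta)+r(\beta), \tag{1.1}$$

where $X\in\mathbb R^{n\times p}$, $r$ is a polyhedral norm, and the regularization parameter is absorbed into $f$. The vertices of the unit ball of $r$ are its *atoms*. For a reference point $y$, Jalali [J20] forms the cone

$$\mathfrak T=\operatorname{pos}\operatorname{conv}\{Xm-y:\ m\text{ an atom}\}.$$

He proves, under a geometric condition on the data, that only atoms giving extreme rays of $\mathfrak T$ can take part in a solution. This holds simultaneously for all losses in a large class $\mathfrak F(X,y)$.

The extreme rays are found with about one linear program per atom. The $\ell_1$ norm has $2p$ atoms. The other examples in [J20] include ordered weighted $\ell_1$ norms, sum-of-top-$k$ norms and their duals, and these can have exponentially many. Yet all have short linear programming descriptions, so (1.1) is tractable for any one convex quadratic loss.

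**The Question.** *For which gauges can the persistent reduction be computed without going through the atoms?*

Call a feature *selectable* if it is nonzero in some solution of (1.1), for some loss in the class of Setup 1 below. A persistent reduction may discard precisely the features that are not selectable. We study the cost of finding them. Throughout, $L$ is the bit size of the input.

**A Special Case of the Main Theorem.** One small family of norms already shows both sides of the answer.

> **Theorem 1 (Main results; simplified).** Let $n\ge2$ and $r(\beta)=\|\beta\|_1+\max_{i\le d}|\beta_i|$, where $1\le d\le p$.
>
> 1. The selectable features can be found in time $3^dL^{O(1)}$.
> 2. If $d=p$, two linear programs per feature suffice.
> 3. Under the randomized Strong Exponential Time Hypothesis, no algorithm finds them for all $d$ in time $(3-\varepsilon)^dL^{O(1)}$, for any $\varepsilon>0$. This holds even on data satisfying the geometric condition of [J20].

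**Main Contributions.** (i) For *every* polyhedral norm, any efficiently recognizable set of atoms is the set kept on some small data set with added lasso features (Theorem 2). (ii) This gives a time lower bound matching the one-test-per-atom method, and it applies to output-sensitive algorithms as well (Theorem 3). (iii) For ordered weighted $\ell_1$ norms and their duals, with no added features, we identify the parameter of the weights that separates easy cases from hard ones (Theorems 4 and 5).

The related hardness results we know of concern polytopes chosen by the reduction. Here the gauge is prescribed and only the data are chosen. Section 5.2 gives the comparison.

**Scope.** The lower bounds concern worst-case data and rest on standard complexity hypotheses. The constructions and algorithms are unconditional.

## 2 The Main Results

### 2.1 Preliminaries

All data are rational. The matrix $X$ has rank $n$ and columns $x_1,\dots,x_p$.

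**LP Descriptions.** An *LP description* of a polytope $B$ is a rational system $G\beta+H\zeta\le b$ whose solution set is bounded and projects onto $B$. A norm is described through its unit ball. The norms named in Section 1 have descriptions of polynomial size.

We use the standard size estimates of [Sch86, Chapter 10]:

- The vertices of a polytope have bit size polynomial in the dimension and in the largest size of a defining inequality, and conversely.
- Feasible linear systems have solutions of polynomial size.
- Finite optimal values of linear programs have polynomial size.

The polynomials are explicit, so the constants chosen below are computable in polynomial time.

**Codes.** Given an LP description of $B$, compute an integer $\Delta$ such that each coordinate $m_i$ of each vertex has $|m_i|<\Delta$ and denominator at most $\Delta$. The *code* $c(m)$ of a vertex lists the first $\lceil\log_2(4\Delta^3)\rceil$ binary digits of each number $(m_i+\Delta)/(2\Delta)\in(0,1)$. Two distinct such numbers differ by at least $1/(2\Delta^3)$, so distinct vertices have distinct codes.

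**Visible Atoms.** Define the polytope

$$P=\{g\in\mathbb R^n:\ \langle g,Xm\rangle\le1\text{ for all atoms }m\}.$$

An atom $m$ is *tight* at $g\in P$ if $\langle g,Xm\rangle=1$. It is *visible* if it is tight at some $g\in P$ with $\langle g,y\rangle>1$. By linear programming duality, $P$ is the projection of a system of polynomial size. Hence one linear program tests a given atom for visibility.

**Hypotheses.** The randomized Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, no bounded-error algorithm decides satisfiability of CNF formulas with $K$ variables in time $2^{(1-\varepsilon)K}L^{O(1)}$. The Exponential Time Hypothesis (ETH) excludes time $2^{o(K)}$ for 3-SAT [IP01, IPZ01].

### 2.2 The Assumptions and the Main Theorem

**On the Loss.** We use the following class.

> **Setup 1.** The class $\mathfrak C(X,y)$ consists of the functions $f:\mathbb R^n\to[0,\infty]$ such that $f(y)=0$, $f((1-t)u+ty)\le(1-t)f(u)$ for all $u$ and $0<t<1$, and the optimal value of (1.1) exceeds $1$.

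The last requirement is the inequality that [J20] derives from its bound on the regularization parameter. The scale $\alpha$ of that paper is absorbed into $y$.

**On Data.** The next condition is the vertex non-cover condition of [J20], with repeated points excluded.

> **Setup 2.** The point $y$ and the points $Xm$, for $m$ an atom, are distinct, and all are vertices of their convex hull.

A short variant of the argument in [J20] identifies the object to be computed.

**Proposition 1.**

1. *For $f\in\mathfrak C(X,y)$, every solution of (1.1) is a nonnegative combination of visible atoms.*
2. *Every visible atom has a positive multiple that solves (1.1) for a convex quadratic loss in $\mathfrak C(X,y)\cap\mathfrak F(X,y)$.*
3. *Under Setup 2, $m$ is visible if and only if $Xm-y$ spans an extreme ray of $\mathfrak T$.*

*Proof.* (1) Put $\xi(u)=\min\{r(\beta):X\beta=u\}=\max_{g\in P}\langle g,u\rangle$. Let $\beta$ be a solution and $u=X\beta$. Then $r(\beta)=\xi(u)$, and optimality gives

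$$\xi(u+t(y-u))-\xi(u)\ \ge\ f(u)-f(u+t(y-u))\ \ge\ tf(u).$$

Letting $t\downarrow0$, we find $g\in P$ with $\langle g,u\rangle=\xi(u)$ and $\langle g,y-u\rangle\ge f(u)$. Thus $\langle g,y\rangle\ge f(u)+r(\beta)>1$. Write $\beta$ as a nonnegative combination of atoms with total weight $r(\beta)$. Since $\langle g,X\beta\rangle=r(\beta)$, each atom used is tight at $g$.

(2) Let $m$ be tight at $g$, with $s=\langle g,y\rangle>1$. Take $f(u)=a\langle g,y-u\rangle^2$ with $a$ large. The objective is at least $a(s-t)^2+t$, where $t=\langle g,X\beta\rangle$. So $(s-\frac1{2a})m$ is a solution, with value $s-\frac1{4a}>1$.

For membership in $\mathfrak F(X,y)$, take $\alpha=\eta=1$, $\psi_{\rm L}=0$, $\gamma=\frac12$ and $h=-asg$ in the main theorem of [J20]. Its condition on $\eta$ becomes $\frac12\le as<as^2-\frac12$, which holds for large $a$.

(3) Let $g$ witness the visibility of $m$. By Setup 2, some $g'$ is strictly larger at $Xm$ than at $y$ and at every other $Xm'$. A positive combination $g''$ of $g$ and $g'$ then satisfies

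$$\langle g'',Xm-y\rangle=0>\langle g'',Xm'-y\rangle\qquad(m'\ne m). \tag{2.1}$$

Hence the ray is extreme.

Conversely, by Setup 2 an extreme ray through $Xm-y$ contains no other $Xm'-y$, so some $g''$ satisfies (2.1). For small $t>0$, the vector $g=g''+t(y-Xm)$ has $\langle g,y\rangle>\langle g,Xm\rangle>\langle g,Xm'\rangle$ for all $m'\neq m$. Taking $m'=-m$ shows that $\langle g,Xm\rangle>0$. Dividing $g$ by this number gives a witness. ∎

Thus the smallest subspace $S(X,y)$ containing all solutions is the span of the visible atoms. Feature $i$ is selectable if and only if $m_i\ne0$ for some visible atom $m$. In particular, selectability is in NP.

**The Main Theorem.** For a norm $\rho$ on $\mathbb R^d$ and $p\ge d$, write

$$(\rho\oplus\ell_1)(\beta)=\rho(\beta_1,\dots,\beta_d)+\sum_{i>d}|\beta_i|.$$

Its atoms are those of $\rho$, padded with zeros, and $\pm e_i$ for $i>d$.

> **Theorem 2 (Main Theorem).** Given an LP description of a polyhedral norm $\rho$ and a Boolean circuit $\Gamma$, one can construct in polynomial time data $X,y$ for the norm $\rho\oplus\ell_1$ such that:
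>
> - Setup 2 holds;
> - an atom $m$ of $\rho$ is visible, or equivalently gives an extreme ray of $\mathfrak T$, if and only if $\Gamma(c(m))=1$.

*Proof.* We use the three propositions of Section 4. Let $B$ be the unit ball of $\rho$ and $B^\circ$ its polar.

Proposition 2 gives a polytope $R\subseteq B$ that contains an atom exactly when $\Gamma$ rejects it. Proposition 3 then gives a product $D=[-1,1]^I\times B^\circ$ and an affine space

$$A=\{(u,v):\ \ell_j(u,v)=c_j,\ j=1,\dots,J\},\qquad J\ge1,$$

where the linear forms $\ell_j$ are independent. The space $A$ meets the interior of $D$. An atom $m$ has $\langle v,m\rangle=1$ for some $(u,v)\in A\cap D$ if and only if $\Gamma$ accepts it.

*The data.* Choose $\kappa>0$ with $\kappa|\ell_j|<1$ on $D$ for all $j$. Let $n=1+I+d$, write $g=(g_0,u,v)$, and put $L_j(g)=\ell_j(u,v)-c_jg_0$. We specify the columns of $X$ as linear functions of $g$. The first $d$ columns are the coordinates of $v$. The lasso columns are the coordinates of $u$ and the $2J$ functions $g_0\pm\kappa L_j(g)$. Then $X$ has rank $n$, and

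$$P=\{g:\ (u,v)\in D,\quad |g_0|+\kappa|L_j(g)|\le1\text{ for all }j\}.$$

The maximum of $g_0$ on $P$ is $1$, attained on the face $F=\{1\}\times(A\cap D)$. Let $y=(1+\epsilon)(1,0,0)$, with $\epsilon$ from Proposition 4. By that proposition, the visible atoms are those tight somewhere on $F$. Among the atoms of $\rho$, these are the accepted ones.

*Setup 2.* We first show that each atom is the only tight atom at some $g\in P\setminus F$.

For an atom corresponding to a facet of $D$, take $g_0=0$ and $(u,v)$ in the relative interior of that facet.

For the atom corresponding to $g_0+\sigma\kappa L_j$, where $\sigma=\pm1$, start from a point of $F$ with $(u,v)\in\operatorname{int}D$. The forms $g_0,L_1,\dots,L_J$ are independent. So, for small $t>0$, a nearby point $g$ has $g_0=1-t$, $\kappa L_j(g)=\sigma t$, and $L_{j'}(g)=0$ for $j'\ne j$. This point works, and $-g$ works for the opposite atom.

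Now fix an atom and such a point $g$. The face of $P$ on which the atom is tight is not contained in $F$, so it has a vertex $g'\notin F$. Proposition 4 gives $\langle g',y\rangle<1$. Take a point of the open segment from $g$ to $g'$, close to $g'$. Its inner product with the image of our atom is $1$. Its inner products with $y$ and with the images of all other atoms are below $1$. Finally, any $g\in F$ strictly separates $y$ from the images of all atoms. This proves Setup 2, and Proposition 1(3) gives the statement about extreme rays. ∎

We record three consequences.

- Visibility of a given atom can be decided in polynomial time. So, up to polynomial factors, the sets of atoms kept on small data sets are *exactly* the sets recognized by small circuits.
- The result does not rely on ties. Each visible atom above is the only tight atom at some witness $g$. A multiple of it is then the unique solution for the loss in Proposition 1(2).
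- Many families of penalties are closed under adding lasso features. For sums of $\ell_\infty$ norms over groups, add singleton groups. For total variation on a connected graph with one vertex fixed at zero, attach leaves to that vertex.

### 2.3 Corollaries and Special Cases

> **Theorem 3 (Testing every atom is optimal).** Let $\rho_1,\rho_2,\dots$ be any polyhedral norms such that $\rho_K$ has at least $2^K$ atoms and an LP description computable from $K$ in time $2^{o(K)}$. Fix $0<\varepsilon<1$ and $C\ge1$, and allow $2^{CK}$ steps of preprocessing depending only on $K$. Under randomized SETH, no algorithm does either of the following for $\rho_K\oplus\ell_1$ on all data satisfying Setup 2:
>
> 1. decide whether a given feature is selectable, in time $2^{(1-\varepsilon)K}L^{O(1)}$;
> 2. list the $s$ atoms giving extreme rays of $\mathfrak T$, in time $2^{(1-\varepsilon)K}(L+s)^{O(1)}$.

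When $\rho_K$ has $q=2^{K+o(K)}$ atoms, this excludes time $q^{1-\varepsilon}L^{O(1)}$. Testing the atoms from a stored list takes time $qL^{O(1)}$.

*Proof.* Either algorithm decides, in time $2^{(1-\varepsilon)K}L^{O(1)}$, whether some atom of $\rho_K$ is visible. With the first, test each feature penalized by $\rho_K$. With the second, note that $s\le2p$ when the answer is no, and stop the algorithm after the corresponding time.

Let $\Phi$ be a CNF formula with $K'$ variables. Put $K=\lfloor K'/(C+1)\rfloor$ and preprocess once. Each assignment to the last $K'-K$ variables leaves a formula $\Psi$ in $K$ variables. Choose a uniformly random affine map $\varphi$ over $\mathbb F_2$ from codes to $\mathbb F_2^K$, and apply Theorem 2 to $\Gamma=\Psi\circ\varphi$.

If $\Psi$ is unsatisfiable, no atom of $\rho_K$ is visible. Otherwise, fix a satisfying assignment, and let $Y$ count the atoms whose codes $\varphi$ sends to it. The images of distinct codes are uniform and pairwise independent. With $\mu=\mathbb EY\ge1$, we get

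$$\Pr(Y>0)\ \ge\ \frac{\mu^2}{\mathbb EY^2}\ \ge\ \frac{\mu^2}{\mu^2+\mu}\ \ge\ \frac12 .$$

We have therefore decided $\Phi$, with one-sided error at most $\frac12$, in time $2^{CK}+2^{K'-\varepsilon K+o(K)}|\Phi|^{O(1)}$. This contradicts the hypothesis. ∎

*Proof of Theorem 1.* Here $r=\rho\oplus\ell_1$, with $\rho=\|\cdot\|_1+\|\cdot\|_\infty$ on $\mathbb R^d$. This $\rho$ is the ordered weighted norm with weights $(2,1,\dots,1)$. By (3.1), its ball is generated by the vectors $\sigma/(\|\sigma\|_1+1)$ with $0\ne\sigma\in\{-1,0,1\}^d$. Each is the unique maximizer of $\langle\sigma,\cdot\rangle$ among them, so $\rho$ has $3^d-1$ atoms.

Testing every atom proves part 1. Part 2 is Theorem 4(a) with $k=1$. Part 3 is Theorem 3, taking for each $K$ the least $d$ with $3^d-1\ge2^K$. ∎

## 3 Identifying the Selectable Features for Ordered Weighted Norms

We now remove the added lasso features. Fix $w_1\ge\dots\ge w_p\ge0$ with $w_1>0$, and put $W_s=w_1+\dots+w_s$. The ordered weighted $\ell_1$ norm is $\|\beta\|_w=\sum_tw_t|\beta|_{(t)}$, with the magnitudes sorted in decreasing order. Its unit ball is the convex hull of the *generators* [ZF14]

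$$\sigma/W_{\|\sigma\|_1},\qquad 0\ne\sigma\in\{-1,0,1\}^p. \tag{3.1}$$

Define the *slack* of $T\subseteq[p]$ at $v$ as $W_{|T|}-\sum_{t\in T}|v_t|$. The dual ball $Q$ consists of the vectors whose slacks are all nonnegative, and $P=\{g:X^Tg\in Q\}$.

Call a set *tight* if its slack is zero. Slack is submodular, so at $v\in Q$ the union $T(v)$ of all tight sets is tight. Every atom is a generator, and a tight generator is a convex combination of tight atoms. Hence

$$i\text{ is selectable}\iff i\in T(X^Tg)\text{ for some }g\in P\text{ with }\langle g,y\rangle>1. \tag{3.2}$$

Our reductions start from *positive 1-in-3-SAT*. An instance is a system of equations $z_a+z_b+z_c=-1$ in $N$ variables, and the question is whether it has a solution in $\{\pm1\}^N$. This problem is NP-complete [GJ79]. The standard linear reduction from 3-SAT and the sparsification lemma [IPZ01] exclude time $2^{o(N)}$ under ETH.

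Let $Z$ be the affine space of real solutions. It contains $-\frac13\mathbf 1$. Also,

$$\text{a sign vector within }\ell_\infty\text{-distance }\tfrac14\text{ of }Z\text{ belongs to }Z, \tag{3.3}$$

because the left side of each equation is then an integer within $\frac34$ of $-1$.

> **Theorem 4.** Let $r=\|\cdot\|_w$ and $k=\#\{t:w_t>w_p\}$.
>
> **(a)** If $n>k$, feature $i$ is selectable if and only if some $g\in P$ has $\langle g,y\rangle>1$ and $|\langle x_i,g\rangle|\ge w_p$. Two linear programs decide this. For every $n$, selectability can be decided in time $p^{O(\min(n,k))}L^{O(1)}$.
>
> **(b)** From $w$ and a 1-in-3 instance with $5N+2\le k$, one can construct in polynomial time data with $n\le N+1$ such that:
>
> - if the instance is unsatisfiable, at most $4N+2$ features are selectable;
> - if it is satisfiable, there is a positive definite quadratic loss in $\mathfrak C(X,y)$ for which every solution has $p$ nonzero entries.

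*Proof of (a).* Write $v=X^Tg$. If $i$ lies in a tight set $T$, then $|v_i|\ge W_{|T|}-W_{|T|-1}\ge w_p$. So the condition is necessary.

Suppose that it holds and that $n>k$. For one sign $\sigma$, the polytope $P\cap\{\sigma\langle x_i,g\rangle\ge w_p\}$ has a vertex $g$ with $\langle g,y\rangle>1$. The normals of the constraints active at $g$ span $\mathbb R^n$. They lie in the span of the columns indexed by $T(v)\cup\{i\}$.

If $i\notin T(v)$, it follows that $|T(v)|\ge n-1\ge k$. Then $w_{|T(v)|+1}=w_p\le|v_i|$, so $T(v)\cup\{i\}$ is tight, a contradiction. Thus $i$ is selectable by (3.2).

For $n\le k$, consider the hyperplanes in $\mathbb R^n$ whose normals are the nonzero vectors $x_s\pm x_t$, including $s=t$. Their $p^{O(n)}$ full-dimensional cells can be listed by inserting one hyperplane at a time. Each cell fixes signs for the entries of $v$ and an order for their magnitudes, both valid on its closure.

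For $g\in P$ in that closure, the prefix of length $|T(v)|$ is tight, so it equals $T(v)$. By (3.2), it suffices to test the generators given by the signed prefixes of all cells. Each test is one linear program. ∎

*Proof of (b).* We build an affine family of dual vectors $v(z)$. Its first coordinates will confine $z$ to the cube, and the others will detect a corner of the cube.

*A base vector.* Put $j=4N+2$. Call $\{1,\dots,j\}$ the head and the remaining indices the tail. Since $p>k\ge5N+2$, we have $p>j+N$ and $w_{j+1}>w_p$. The mean $\bar w$ of the tail weights therefore satisfies $0<\bar w<w_{j+1}$. Set

$$\bar v=(w_1,\dots,w_j,\bar w,\dots,\bar w).$$

Its $s$ largest entries sum to $W_s$ if $s\le j$ or $s=p$, and to less otherwise. Thus $\bar v\in Q$, and every tight set other than $[p]$ lies in the head. If $M$ is a common denominator of $\bar w$ and the weights, every positive slack at $\bar v$ is at least $1/M$.

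*Transfers.* Split the head into maximal blocks of equal weights. Exclude index $1$, and exclude the first index of each block with at least two elements. At least $j/2-1=2N$ indices remain. Let $\mathcal S$ consist of exactly $2N$ of them.

For $t\in\mathcal S$, let $\pi(t)$ be the first index of the next block, or $p$ if $t$ is in the last block. Then $\bar v_t>\bar v_{\pi(t)}$. Let $(\lambda_t(z))_{t\in\mathcal S}$ list the $2N$ functions $1\pm z_a$, and define

$$\tilde v(z)=\bar v+\theta\sum_{t\in\mathcal S}\lambda_t(z)\,(e_{\pi(t)}-e_t),\qquad \theta=\frac1{4N}\min_{t\in\mathcal S}\,(\bar v_t-\bar v_{\pi(t)}).$$

Entries $j+1,\dots,j+N$ of $\tilde v(z)$ equal $\bar w$. Obtain $v(z)$ by replacing entry $j+a$ with $(1+\delta)\bar wz_a$ for each $a$, where

$$\delta=\min\Bigl\{\frac1{4N},\ \frac1{4MN\bar w}\Bigr\}.$$

The map $v$ is affine, and its first entry is always $w_1$.

*If $v(z)\in Q$, then $z\in[-1,1]^N$.* Let $t\in\mathcal S$, let $t_0$ be the first index of its block, and put $T=\{1,\dots,t_0\}\cup\{t\}$. The entries of $\bar v$ on $T$ sum to $W_{|T|}$. The only transfer with exactly one end in $T$ is the one from $t$. Hence

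$$\sum_{s\in T}v_s(z)=W_{|T|}-\theta\lambda_t(z),$$

which forces $\lambda_t(z)\ge0$.

*Slacks for $z\in[-1,1]^N$.* The $\lambda_t$ are now nonnegative with sum $2N$. So $\tilde v(z)$ is a convex combination of $\bar v$, with weight at least $\frac12$, and of the vectors obtained from $\bar v$ by swapping entries $t$ and $\pi(t)$. All these vectors lie in $Q$ and have positive entries. At $v(z)$, it follows that:

- every subset of the head has nonnegative slack;
- every other set $T\ne[p]$ has slack at least $\frac1{2M}-\delta\bar wN>0$;
- the set $[p]$ has slack $\bar w\,(N-(1+\delta)\|z\|_1)$.

In particular, $v(-\frac13\mathbf1)\in Q$. If $[p]$ is tight, then $\|z\|_1\ge N-\frac14$, so $|z_a|\ge\frac34$ for every $a$.

*The data.* Let the rows of $X$ be a basis of the linear span of $v(Z)$. The vectors in this span with first entry $w_1$ are exactly those of $v(Z)$. Thus $\langle g,x_1/w_1\rangle$ has maximum $1$ on $P$, and its maximizing face $F$ satisfies $X^TF=v(Z)\cap Q$. Take $y=(1+\epsilon)x_1/w_1$, with $\epsilon$ from Proposition 4.

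Suppose a tail feature is selectable. It then lies in a tight set at some point of $v(Z)\cap Q$. That set must be $[p]$, and (3.3) shows that the instance is satisfiable. This proves the first claim.

Now let $z^*\in Z$ be a sign vector. The slack of $[p]$ is positive at $v(-\frac13\mathbf1)$ and negative at $v(z^*)$. It therefore vanishes at $v(z)$ for some $z$ on the segment between $-\frac13\mathbf 1$ and $z^*$. Since $|z_a|\ge\frac34$, the signs of $z$ and $z^*$ agree. Let $X^Tg=v(z)$, so that $g\in F$. The generators tight at $g$ are $m=\operatorname{sign}(v(z))/W_p$ and some nonnegative vectors supported in the head.

As $\langle g,y-Xm\rangle=\epsilon>0$, some positive definite $\Sigma$ satisfies $\Sigma(y-Xm)=g$. Put $f(u)=\frac12(u-y)^T\Sigma(u-y)$. Then $\nabla f(Xm)=-g$, so $m$ solves (1.1), with value $f(Xm)+1>1$.

By strict convexity, every solution $\beta$ has $X\beta=Xm$ and $r(\beta)=1$. It is therefore a convex combination of generators tight at $g$. Since $v(z^*)$ lies in the row space of $X$,

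$$\langle v(z^*),\beta\rangle=\langle v(z^*),m\rangle>1.$$

Generators supported in the head have inner product at most $1$ with $v(z^*)$. So $m$ has positive weight in the combination. It is positive on the head and nonzero on the tail, so $\beta$ has no zero entry. ∎

**Corollary.** *Consider rational weights computable in time polynomial in $p$, and fix $c,\varepsilon>0$.*

1. *If $k$ is bounded, the selectable features can be found in polynomial time.*
2. *If $k\ge p^c$ for large $p$, selectability is NP-complete. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time persistent reduction discards no feature on some data with $n\le p^\varepsilon$ and at most $p^\varepsilon$ selectable features.*
3. *If $k\ge cp$ for large $p$, ETH excludes time $2^{o(p)}L^{O(1)}$.*

*Proof.* Part 1 is Theorem 4(a). For the others, apply Theorem 4(b) with $p$ polynomial in $N$ and linear in $N$, respectively. Safely discarding any feature certifies that the instance is unsatisfiable. ∎

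SLOPE [B+15] and OSCAR [BR08] with strictly decreasing weights have $k=p-1$, so parts 2 and 3 apply to them.

**The Dual Norms.** A different parameter governs the duals.

> **Theorem 5.** Let $r$ be the dual of $\|\cdot\|_w$, and let $k'$ be the number of positive weights. Selectability of a feature is decided by $2\binom{p-1}{k'-1}$ linear programs. It is NP-complete for any polynomial-time computable weights with $\min(k',p-k')\ge p^c$ for large $p$, where $c>0$ is fixed.

*Proof.* The atoms are the signed permutations of $w$. By the rearrangement inequality, some atom maximizing $\langle v,\cdot\rangle$ uses feature $i$ if and only if at most $k'-1$ entries of $v$ exceed $|v_i|$ in magnitude. So $i$ is selectable if and only if this happens at some $v=X^Tg$ with $\|v\|_w<\langle g,y\rangle$.

To decide it, choose a sign $\sigma$ and $p-k'$ indices $t\ne i$. Maximize $\langle g,y\rangle$ over $P$ subject to $|v_t|\le\sigma v_i$ for those indices, and compare the value with $1$.

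For hardness, take a 1-in-3 instance with $N<\min(k',p-k')$. Let the entries of $v(z)$ be $1$, then the $2N$ numbers $4(z_a\pm1)$, then $k'-1-N$ twos, and then zeros. Let the rows of $X$ be a basis of the span of $v(Z)$, and put $y=9W_px_1$.

The inequality $\|v\|_w<\langle g,y\rangle$ forces $v_1>0$, so we may scale $v$ into $v(Z)$. In each pair $4(z_a\pm1)$, at least one entry exceeds $1$ in magnitude. Exactly one does only if $z_a$ is within $\frac14$ of $\pm1$. By (3.3), feature $1$ is selectable only if the instance is satisfiable.

Conversely, a sign vector $z\in Z$ gives exactly $k'-1$ larger entries, and $\|v(z)\|_w\le8W_p$. Feature $1$ is then selectable. ∎

## 4 The Three Main Ingredients of Theorem 2

The first ingredient lets a linear program run a circuit on the vertices of an arbitrary polytope.

**Proposition 2 (Selecting vertices).** *From an LP description of a nonempty polytope $B$ and a circuit $\Gamma$, one can construct in polynomial time an LP description of a polytope $R\subseteq B$, possibly empty, such that a vertex $m$ of $B$ lies in $R$ if and only if $\Gamma(c(m))=0$.*

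*Proof.* Start from the constraint $\beta\in B$, and add *gates* one at a time. Suppose the earlier gates have outputs $z_1,\dots,z_j$. Put $x=(\beta,z_1,\dots,z_j)$ and $C=B\times[0,1]^j$. The gate for an affine function $\ell(x)=\langle a,x\rangle+a_0$ has new variables $z,x',x''$ and constraints

$$\begin{gathered}0\le z\le1,\qquad x=x'+x'',\qquad x'\in zC,\qquad x''\in(1-z)C,\\ \langle a,x'\rangle+a_0z\ge z,\qquad \langle a,x''\rangle+a_0(1-z)\le0.\end{gathered}$$

These constraints are linear. To express $x'\in zC$, multiply the right side of the description of $C$ by $z$. Boundedness gives $x'=0$ when $z=0$.

Suppose $x$ is a vertex of $C$. The first line then forces $x'=zx$ and $x''=(1-z)x$. The second line becomes

$$z(\ell(x)-1)\ge0,\qquad(1-z)\ell(x)\le0.$$

If $\ell(x)\ge1$, the unique feasible output is $z=1$. If $\ell(x)\le0$, it is $z=0$. In both cases $(x,z)$ is a vertex of $C\times[0,1]$, so the argument applies to the next gate.

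We first use gates to compute the code. Let $s=(\beta_i+\Delta)/(2\Delta)$, and let $b_1,\dots,b_{t-1}$ be the gate outputs holding its first digits. The next digit is $1$ exactly when

$$s_t=2^ts-\sum_{e<t}2^{t-e}b_e\ \ge\ 1 .$$

At a vertex of $B$, the number $s_t$ has denominator at most $2\Delta^2$. So $\ell=2\Delta^2(s_t-1)+1$ is at least $1$ if the digit is $1$, and at most $0$ otherwise.

Next we evaluate $\Gamma$, using $\ell=z_a+z_b-1$ for AND and $\ell=1-z_a$ for NOT. Finally, we require the output to be $0$. Let $R$ be the projection of the solution set onto $\beta$. By induction over the gates, a vertex $m$ lies in $R$ exactly when $\Gamma(c(m))=0$.

All variables are bounded. Each gate copies only the description of $C$, and none of the constraints of earlier gates. The total size is therefore polynomial. ∎

**Proposition 3 (Passing to the dual).** *Let $B\subset\mathbb R^d$ be the unit ball of a polyhedral norm and $R\subseteq B$ a polytope, both given by LP descriptions. One can construct in polynomial time an integer $I$ and an affine space $A\subset\mathbb R^I\times\mathbb R^d$, given by a nonempty list of independent equations, such that with $D=[-1,1]^I\times B^\circ$:*

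1. *$A$ meets the interior of $D$;*
2. *a vertex $m$ of $B$ has $\langle v,m\rangle=1$ for some $(u,v)\in A\cap D$ if and only if $m\notin R$.*

*Proof.* Describe $R$ by $G\beta+H\zeta\le b$, with explicit upper and lower bounds on every variable among the rows.

For each vertex $m\notin R$, there is a point $v_m$ of polynomial size in the relative interior of the facet of $B^\circ$ dual to $m$. Then $\langle v_m,m\rangle=1$, and $\langle v_m,\cdot\rangle<1$ on the rest of $B$, which contains $R$. The size estimates give one computable $\tau\in(0,1)$ such that $\langle v_m,\cdot\rangle\le\tau$ on $R$ for all such $m$. Consider

$$G^T\mu=v,\qquad H^T\mu=0,\qquad b^T\mu+\nu=\tau,\qquad (\mu,\nu)\ge0. \tag{4.1}$$

By linear programming duality, (4.1) is solvable for a given $v$ if and only if $\langle v,\cdot\rangle\le\tau$ on $R$. This includes the case $R=\emptyset$, since the bounding rows make the dual program feasible.

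Compute $U\ge2$ such that (4.1) has a solution with entries at most $U$ for every $v=v_m$. Substitute $(\mu,\nu)=U(u+\mathbf1)/2$, and let $A$ be defined by the equations in (4.1).

If $m\notin R$, then $(u,v_m)\in A\cap D$ for some $u$. If $m\in R$, then $\langle v,m\rangle\le\tau<1$ throughout $A\cap D$. This proves part 2.

For part 1, put weight $1$ on every row of $(G,H)$. Then increase the weights of the bounding rows so that the weighted rows sum to zero. After scaling, this gives $\mu$ with entries in $(0,1)$, with $G^T\mu=0$, $H^T\mu=0$ and $|b^T\mu|<\tau$. Together with $\nu=\tau-b^T\mu$ and $v=0$, it gives a point of $A\cap\operatorname{int}D$.

Finally, the equations are independent. Each coordinate of $v$ occurs in just one of them, as does $\nu$, and the bounding rows give $H$ full column rank. ∎

**Proposition 4 (Placing the reference point).** *Let $r$ be given by an LP description. Suppose $\max_{g\in P}\langle g,y_0\rangle=1$, with maximizing face $F$. One can compute in polynomial time $\epsilon>0$ such that, for $y=(1+\epsilon)y_0$, every vertex $g$ of $P$ outside $F$ has $\langle g,y\rangle<1$. For this $y$, an atom is visible if and only if it is tight at a point of $F$.*

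*Proof.* Each inequality $\langle g,Xm\rangle\le1$ has polynomial size, and so does each vertex of $P$. At vertices outside $F$, the value $\langle g,y_0\rangle$ is therefore below $1$ by a computable margin. This gives $\epsilon$.

An atom tight at a point of $F$ is visible. Conversely, if $m$ is visible, the face of $P$ on which it is tight has a vertex with $\langle g,y\rangle>1$. That vertex lies in $F$. ∎

## 5 Discussions

### 5.1 Future Directions

For ordered weighted norms with slowly growing $k$, Theorem 4 leaves a gap between $2^{\Omega(k)}$ and $p^{O(k)}$. We also have no classification of general gauges used without lasso features. Theorem 1 shows that the number of atoms cannot provide one. Lastly, our hard instances for Theorems 2 and 4 place $y$ very close to the image of the unit ball. The cost on random or perturbed designs remains open.

### 5.2 Connections

⋄ *Hardness of containment and projection.* Deciding whether a polytope given by inequalities lies in one given by points is coNP-complete [FO85]. Computing the vertices of a projected polytope is also hard in general [T08]. Closest to our question, Ye, Amin and Ozdaglar [YAO26] prove that the decision-relevant dimension of a linear program with uncertain costs is NP-hard to compute. That quantity is a relative of $\dim S(X,y)$. Their reduction chooses both a flow polytope and an uncertainty set. Theorem 3 applies to each prescribed family and determines the exponent.

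Proposition 2 and the hashing argument also strengthen the containment result. Take any polytopes $B_K$ with at least $2^K$ vertices and LP descriptions computable in time $2^{o(K)}$. Under randomized SETH, testing $B_K\subseteq R$ for an LP-described $R$ is impossible in time $2^{(1-\varepsilon)K}L^{O(1)}$. Seeking a lower bound for every prescribed family follows the example of Marx's work on treewidth [M10].

⋄ *Linear programs that simulate circuits* on $0/1$ inputs are classical [DLR79, V82, Y91]. They give Proposition 2 when $B$ is a cube; see also [HT23]. Our gate is an instance of Balas's disjunctive formulation [B79]. The additional step is that extremality makes this formulation exact at the vertices of any polytope, and that gates can be chained without nesting. The use of pairwise independent hashing is standard; compare [VV86].

⋄ *Screening for SLOPE.* The safe rules of [BGH20, EH23] give sufficient conditions for a zero coefficient under a given loss. Theorem 4 concerns the exact, loss-independent question. Schneider and Tardivel [ST22] describe attainable SLOPE patterns through intersections of the row space with faces of the dual ball, and (3.2) is a localized form of that description.

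Everink, Dong and Andersen [EDA24] prove that verifying well-posedness of polyhedrally regularized regression is coNP-hard. The hardness in Theorem 5 is a maximum feasible subsystem argument in the tradition of [JP78].
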